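\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\DRegret}{\text{D-}\mathrm{Regret}}
\newcommand{\Path}{\mathrm{Path}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{The Price of Tracking Submodular Minimisers\\ with Zeroth-Order Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker tracks the minimiser of a changing submodular function on $n$ elements. It pays for the suboptimality of the subsets it plays and for every element it switches, and in each round it sees only $Q$ values of the current function. We determine how well it can do relative to the best sequence of subsets in hindsight. Up to a factor $O(\log^{10}n)$, the optimal competitive ratio is $(n/\log Q)^{1/4}$, for every budget $Q$ between a fixed polynomial in $n$ and $2^n$. In particular, a polynomial-time algorithm attains the ratio $\widetilde O(n^{1/4})$, whereas the reduction to convex function chasing gives $n+1$, and no algorithm with polynomially many queries per round has a smaller exponent. We also determine the full trade-off. If the dynamic regret of the comparator is multiplied by $\alpha$, then the best coefficient of its path length is $\max\{1,(n/(\alpha\log Q))^{1/3}\}$, up to the same factor. None of these bounds depends on the horizon.
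\end{abstract}

\section{Introduction}\label{sec:intro}

Cuts, coverage costs and concave functions of sums are all submodular. Such functions can be minimised in polynomial time from their values alone \citep{gls,schrijver}, and the Lov\'asz extension turns their minimisation into a convex problem \citep{lovasz,bach}. When the function changes over time, however, solving each instance is not enough. A small change in the function can change most elements of its minimiser, and in applications such as sensor or actuator selection every switch has a price.

We study the following tracking problem. In round $k=0,\dots,N$, a decision maker evaluates an unknown submodular function $f_k$ on at most $Q$ subsets of $\{1,\dots,n\}$ and then plays a subset $S_k$. It pays $f_k(S_k)-\min f_k$, plus one for each element in which $S_k$ differs from $S_{k-1}$. As with measurements of a changing physical system, earlier functions can no longer be evaluated. The benchmark is an arbitrary sequence of subsets that pays the same two costs. We ask what factor the decision maker must lose.

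Online submodular minimisation was introduced by \citet{hk}. \citet{fbs} raised the problem of tracking a moving minimiser with zeroth-order (ZO) oracles. They round two nearby points with a common threshold, and bound the dynamic regret under bandit feedback by $O((1+\sqrt{P^*_N})N^{3/4})$, or by $O((1+\sqrt{P^*_N})N^{2/3})$ under small drift, where $P_N^*$ is the path length of the minimisers. Their decision maker switches for free. The static bandit regret can be reduced to $\widetilde O(\mathrm{poly}(n)\sqrt N)$ \citep{fokkema}. Once switches are charged, however, bandit feedback forces a regret of $\widetilde\Omega(N^{2/3})$ even for $n=1$ \citep{dekel}. A guarantee that depends only on the comparator therefore needs additional evaluations, and we quantify what they buy.

If the whole of $f_k$ is revealed, the problem is a metrical task system on $2^n$ states \citep{bls}, and the bound for general metrics gives the ratio $O(n^2)$ \citep{bcll}. The best bound that we can derive from published work is $n+1$. It follows by chasing the Lov\'asz extensions in the $\ell_1$ norm \citep{sellke} and rounding all iterates with one threshold. Convexity alone cannot give more, since chasing convex bodies has a linear lower bound in every norm \citep{christianson}. Logarithmic ratios are known for packing and covering constraints \citep{bbls}, and \citet{bnw} chase submodular objectives that are to be maximised. Neither result covers submodular minimisation.

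Our method maintains a metric on the ground set, which records how likely the comparator is to separate two elements. It can delay a switch as long as the resulting error is Lipschitz in this metric. The ZO oracle certifies that such errors are cheap. It perturbs the iterate by a randomly signed sum of distance functions, and does so only for the elements close to a random threshold. Each of these two choices lowers the exponent.

Several ingredients are borrowed. Mirror descent is a standard tool of competitive analysis \citep{bcll}. The exchange argument in the first step of the proof of Lemma~\ref{lem:pert} adapts one of \citet{razborov}; see also \citet{fmv}. The oracle multiplies valid inequalities by linear forms, as in lift-and-project \citep{ls}. The rounding map is the convex clustering estimator of \citet{hocking}. Each term of our hard instance is, up to a modular function, a planted matroid rank function of the kind used by \citet{ghim} and \citet{sf}. Hidden partitions also give an $\widetilde\Omega(n^{1/3})$ bound on the number of rounds in parallel submodular minimisation \citep{cck}.

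\paragraph{Contributions.}
\begin{itemize}
\item We construct a random ZO oracle that returns a lower model of the cost which is affine in the metric (Lemma~\ref{lem:oracle}). We also construct a regulariser under which mirror descent on such models pays for the switches (Lemma~\ref{lem:reg}).
\item For integers $p,q\le n$, we obtain an algorithm with $2^qn^{O(1)}$ queries per round. Its cost is at most $64p$ times the dynamic regret of any comparator, plus $\widetilde O(1+(n/(pq))^{1/3})$ times the path length of that comparator (Theorem~\ref{thm:upper}). For $q=1$ it runs in polynomial time.
\item We prove a matching lower bound for randomised algorithms with unlimited computation (Theorem~\ref{thm:lower}). The optimal competitive ratio is therefore $\widetilde\Theta((n/\log Q)^{1/4})$ (Corollary~\ref{cor:main}).
\end{itemize}

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$. A vector $v$ has components $v(i)$, Euclidean norm $\norm v$ and level sets $S_t(v)=\{i:v(i)>t\}$. We write $v(A)=\sum_{i\in A}v(i)$, and $\chi_A$ is the indicator vector of $A$. Componentwise maxima and minima are denoted by $\vee$ and $\wedge$. For a matrix, $\norm\cdot_\infty$ is the largest absolute entry. A tilde on $O$, $\Omega$ or $\Theta$ hides logarithmic factors.

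\section{Preliminaries}\label{sec:prelim}

This section fixes the model, recalls the facts about submodular functions that we use, and introduces the state space of the algorithm.

\subsection{Problem Formulation}

Let $n\ge2$. The submodular functions $f_0,\dots,f_N:2^{[n]}\to\R$ are chosen before the interaction starts. A \emph{$Q$-query algorithm} makes at most $Q$ adaptive value queries to $f_k$ in round $k$ and then plays $S_k$. It may randomise and may remember all answers. Queries cost nothing, but in round $k$ only $f_k$ can be queried.

\begin{definition}[Dynamic regret and path length]
For a sequence of sets $U=(U_0,\dots,U_N)$, with $U_{-1}=\emptyset$, let
\[
\DRegret_N(U)=\sum_{k=0}^N\big(f_k(U_k)-\min f_k\big),\qquad
\Path_N(U)=\sum_{k=0}^N|U_k\triangle U_{k-1}|.
\]
\end{definition}

We measure steps by the number of switched elements. \citet{fbs} use the Euclidean distance, which is its square root.

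\begin{definition}[Competitiveness]
Let $\alpha,\beta\ge1$. An algorithm is \emph{$(\alpha,\beta)$-competitive} if there is a constant $c$, possibly depending on $n$, such that for all $N$, all $f_0,\dots,f_N$ and all $U$,
\begin{equation}\label{eq:comp}
\E\big[\DRegret_N(S)+\Path_N(S)\big]\le\alpha\,\DRegret_N(U)+\beta\,\Path_N(U)+c.
\end{equation}
Its \emph{competitive ratio} is the infimum of the $\alpha$ for which it is $(\alpha,\alpha)$-competitive.
\end{definition}

For nonnegative costs, \eqref{eq:comp} implies the usual competitive bound, in which $\min f_k$ is not subtracted. Our hard instances have $\min f_k=0$, so the results hold under either convention.

\subsection{Submodular Functions and the Lov\'asz Extension}

A function $f$ is \emph{submodular} if $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all $A,B$. Its Lov\'asz extension on $[0,1]^n$ is $f^L(x)=\int_0^1f(S_t(x))\,\mathrm dt$. We call a submodular function $\phi$ on a ground set $W$ \emph{balanced} if $\phi\ge0$ and $\phi(\emptyset)=\phi(W)=0$. In that case we put $\phi^L(v)=\int_\R\phi(S_t(v))\,\mathrm dt$ for all $v\in\R^W$, and
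\[
\mathcal B(\phi)=\{g\in\R^W: g(W)=0,\ g(A)\le\phi(A)\text{ for all }A\subseteq W\}.
\]

\begin{lemma}[\citealp{lovasz,bach,schrijver}]\label{lem:facts}
Let $f$ be submodular and $\phi$ balanced.
\begin{enumerate}
\item[(i)] Let $x\in[0,1]^n$. The \emph{greedy vector} $g$ at $x$ consists of the marginal values of $f$ when the elements are added in decreasing order of $x$. It satisfies $f(A)\ge f(\emptyset)+g(A)$ for all $A$, with equality on the level sets of $x$. Hence $f^L(x)=f(\emptyset)+\inner gx$.
\item[(ii)] For all $v$, we have $\phi^L(v)=\max_{g\in\mathcal B(\phi)}\inner gv$.
\item[(iii)] A minimiser of $f$ can be found with $n^{O(1)}$ value queries and arithmetic operations.
\end{enumerate}
\end{lemma}

Thus $\phi^L$ is nonnegative, convex, positively homogeneous and invariant under adding constant vectors. Every $g\in\mathcal B(\phi)$ has $\norm g_1\le2\max\phi$, so $\phi^L$ is $(2\max\phi)$-Lipschitz in $\norm\cdot_\infty$. Applying submodularity to the level sets gives
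\begin{equation}\label{eq:lattice}
\phi^L(v\vee v')+\phi^L(v\wedge v')\le\phi^L(v)+\phi^L(v').
\end{equation}
For $\kappa\ge0$ we also use the envelope
\[
f^{[\kappa]}(A)=\min_{S\subseteq[n]}\big(f(S)+\kappa|S\triangle A|\big)-\min f .
\]
It is submodular, being a partial minimum of a function that is jointly submodular in $(S,A)$. It can be evaluated with $n^{O(1)}$ queries to $f$, and $0\le f^{[\kappa]}\le\min\{\kappa n,\,f-\min f\}$.

\subsection{Metrics and Smoothing Parameters}

Let $\mathcal D$ be the set of pseudometrics $d$ on $\{0\}\cup[n]$ that are bounded by $1$ and have negative type. The last condition means that $\sum_{i,j}v(i)v(j)d(i,j)\le0$ whenever $\sum_iv(i)=0$. The set $\mathcal D$ is compact and convex. Define $x(d)\in[0,1]^n$ by $x(d)(i)=d(0,i)$. A set $U\subseteq[n]$ corresponds to the cut metric $d^U(i,j)=|\chi_U(i)-\chi_U(j)|$, where $\chi_U(0)=0$. We have $d^U\in\mathcal D$ and $x(d^U)=\chi_U$.

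The algorithm has two integer parameters $p,q\in[n]$. We set
\begin{equation}\label{eq:params}
\begin{gathered}
L=\lceil20\log_2n\rceil,\qquad \eps=n^{-10},\qquad
\mu=\frac1{20L^3}\min\Big\{1,\Big(\frac{pq}n\Big)^{1/3}\Big\},\\
m=80n\mu+2,\qquad m_0=\lceil m/(pq)\rceil .
\end{gathered}
\end{equation}
For the upper bound we assume that $n$ exceeds a sufficiently large absolute constant, which can be arranged by adding elements that do not affect the costs. In particular $\mu\ge1/n$. Since $m_0\le80n\mu/(pq)+3$, we also have
\begin{equation}\label{eq:mucond}
4L^2\mu\le(2m_0L)^{-1/2}.
\end{equation}

\section{Main Results}\label{sec:main}

We first describe the algorithm and then state the two bounds. The proofs are collected in Appendix~\ref{app:proofs}.

\subsection{ZO Oracle and Algorithm}

The state is a pair $z=(d,\theta)$ in $\mathcal Z=\mathcal D\times[-1,1]^n$, and a set $U$ is represented by $z^U=(d^U,0)$. The point that we round is $y=\nabla_\theta R(z)$, for the following function $R$. In a mirror step, the displacement of $y$ is the multiplier of the constraint $\theta\in[-1,1]^n$. This is what allows the usual analysis of mirror descent to pay for the switches.

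\begin{lemma}[Regulariser]\label{lem:reg}
The function $R$ in \eqref{eq:R} is smooth and convex on $\mathcal Z$. Let $D(z',z)=R(z')-R(z)-\inner{\nabla R(z)}{z'-z}$. For all $z=(d,\theta)$ and $z'=(d',\theta')$ in $\mathcal Z$, the following hold.
\begin{enumerate}
\item[(i)] $D(z',z)\ge\norm{d'-d}_\infty^2/n$.
\item[(ii)] Let $x=x(d)$ and $y=\nabla_\theta R(z)$. Then $\norm{y-x}_\infty\le\mu$, and $y=x$ if $\theta=0$. Moreover, $\norm{y-x-\Delta}_\infty\le\eps$ for a vector $\Delta$ with $|\Delta(i)-\Delta(j)|\le\mu\,d(i,j)$ for all $i,j\in[n]$.
\item[(iii)] $|D(z^U,z)-D(z^{U'},z)|\le C_1L^7\mu^{-1}|U\triangle U'|$ for all $U,U'$, where $C_1$ is an absolute constant.
\end{enumerate}
\end{lemma}

The price of this control is that $y$ differs from $x$ by a Lipschitz vector, which the cost function may exploit. The next lemma shows that it suffices to test random perturbations.

\begin{lemma}[From random to Lipschitz perturbations]\label{lem:pert}
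Let $\phi$ be balanced on $W\subseteq[n]$. Let $v$ be a finitely supported random vector in $\R^W$ with mean $x$, and put $\delta(i,j)=\E|v(i)-v(j)|$. If $|\Delta(i)-\Delta(j)|\le\min\{1,\delta(i,j)\}$ for all $i,j\in W$, then
\[
\phi^L\Big(x+\frac{\Delta}{4L^2}\Big)\le4\,\E\,\phi^L(v)+\eps\max\phi .
\]
\end{lemma}

We now define the oracle. Its input is a metric $d\in\mathcal D$ and a submodular function $f$ with values in $[0,M]$. Its output is a random affine function $h$ on $\mathcal D$. If $M=0$, it returns $h=0$.

\begin{enumerate}
\item Let $x=x(d)$ and let $g$ be the greedy vector of $f$ at $x$. Draw $t$ uniformly from $[0,1]$. Define the \emph{window} $W=S_t(x)\setminus S_{t+4\mu}(x)$ and
\[
\phi(A)=f(S_{t+4\mu}(x)\cup A)-f(S_{t+4\mu}(x))-g(A),\qquad A\subseteq W.
\]
By Lemma~\ref{lem:facts}(i), $\phi$ is balanced, and $\phi\le2nM$. If $W=\emptyset$ or $|W|>m$, return $h(d')=f(\emptyset)+\inner g{x(d')}$.
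\item Split $W$ by a fixed rule into $p$ \emph{bundles}, each consisting of $q$ possibly empty \emph{groups} of at most $m_0$ elements. Draw one bundle uniformly, and call its groups $Y_1,\dots,Y_q$. Draw independent uniform signs $u(l)\in\{\pm(2m_0L)^{-1/2}\}$, and define the linear maps
\[
\xi_a(d')(i)=\sum_{l\in Y_a}u(l)\,d'(i,l),\qquad a\in[q],\ i\in W .
\]
\item Solve the following linear program in $g_0,\dots,g_q\in\R^W$:
\begin{equation}\label{eq:LP}
\max\ \inner{g_0}{x}+\sum_{a=1}^q\inner{g_a}{\xi_a(d)}
\quad\text{s.t.}\quad g_0+\sum_{a=1}^qb_ag_a\in\mathcal B(\phi)\ \text{ for all }b\in\{\pm1\}^q .
\end{equation}
An error of $\eps M$ is allowed in the objective and in each inequality of $\mathcal B(\phi)$. Return
\begin{equation}\label{eq:oracle}
h(d')=f(\emptyset)+\inner g{x(d')}+\frac1{4\mu}\Big(\inner{g_0}{x(d')}+\sum_{a=1}^q\inner{g_a}{\xi_a(d')}\Big).
\end{equation}
\end{enumerate}

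Vectors are restricted to $W$ where necessary. For $q=1$ this is a two-point oracle, since \eqref{eq:LP} is solved by taking $g_0\pm g_1$ to be subgradients of $\phi^L$ at $x\pm\xi_1(d)$.

The oracle gives no information about crowded windows. It therefore controls the cost of $y$ only at the thresholds in
\[
\mathcal T(x)=\big\{t\in[4\mu,1-4\mu]:\ |x(i)-t|\le4\mu\text{ for at most $m$ elements }i\big\}.
\]
We write $\Lambda(f,x,y)=\int_{\mathcal T(x)}f(S_t(y))\,\mathrm dt$.

\begin{lemma}[Oracle bounds]\label{lem:oracle}
The oracle makes $2^qn^{O(1)}$ queries to $f$. Let $z=(d,\theta)\in\mathcal Z$, $x=x(d)$ and $y=\nabla_\theta R(z)$. For all $U\subseteq[n]$ and $d',d''\in\mathcal D$,
\begin{align}
|h(d')-h(d'')|&\le2n^3M\norm{d'-d''}_\infty,\label{eq:o1}\\
\E\,h(d^U)&\le f(U)+Mn^{-4},\label{eq:o2}\\
\Lambda(f,x,y)&\le16p\,\E\,h(d)+Mn^{-4}.\label{eq:o3}
\end{align}
\end{lemma}

To keep the threshold away from crowded windows, we merge nearby coordinates before rounding. With $\rho=1/(8n)$, let
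\[
\Gamma(y)=\argmin_{v\in\R^n}\ \tfrac12\norm{v-y}^2+\rho\sum_{i<j}|v(i)-v(j)| .
\]

\begin{lemma}[Rounding]\label{lem:round}
We have $\norm{\Gamma(y)-\Gamma(y')}_1\le\norm{y-y'}_1$ for all $y,y'$. If $f\ge0$, $\norm{y-x}_\infty\le\mu$ and $\tau$ is uniform on $[\frac14,\frac34]$, then
\[
\E_\tau f(S_\tau(\Gamma(y)))\le2\Lambda(f,x,y),\qquad
\max_{t\in[1/4,3/4]}f(S_t(\Gamma(y)))\le4n\Lambda(f,x,y).
\]
\end{lemma}

Algorithm~\ref{alg:main} combines these parts. A single threshold is used for the entire horizon. The truncation level $\kappa$ makes the error terms of Lemma~\ref{lem:oracle} small relative to the current cost, so that they do not accumulate with $N$.

\begin{algorithm}[t]
\caption{Zeroth-Order Tracking with a Common Threshold}\label{alg:main}
\KwIn{$p,q\in[n]$}
set $T=n^{13}$, $\eta=p/T$ and $z=(d,\theta)=(0,0)$, and draw $\tau$ uniformly from $[\frac14,\frac34]$\;
\For{$k=0,\dots,N$}{
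 \For{$T$ inner steps}{
  set $y=\nabla_\theta R(z)$ and record the set $S_\tau(\Gamma(y))$\;
  set $\kappa=\min\big\{2,\ \max_{t\in[1/4,3/4]}f_k^{[2]}(S_t(\Gamma(y)))\big\}$\;
  draw $h$ from the oracle with input $d$, $f=f_k^{[\kappa]}$ and $M=\kappa n$\;
  replace $z$ by a minimiser of $\eta h(d')+D(z',z)$ over $z'=(d',\theta')\in\mathcal Z$\;
 }
 let $A_k$ minimise $f_k^{[2]}$ among the sets recorded in this round\;
 play $S_k\in\argmin_S\big(f_k(S)+2|S\triangle A_k|\big)$\;
}
\end{algorithm}

\subsection{Upper Bound}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $p,q\in[n]$. Algorithm~\ref{alg:main} makes $2^qn^{O(1)}$ queries per round. There is an absolute constant $C$ such that, for all $N$, all submodular $f_0,\dots,f_N$ and all $U$,
\[
\E\big[\DRegret_N(S)+\Path_N(S)\big]\le64p\,\DRegret_N(U)+C\log^{10}n\,\max\Big\{1,\Big(\frac n{pq}\Big)^{1/3}\Big\}\Path_N(U).
\]
\end{theorem}

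At the price of an additive $1$ in this bound, round $k$ can be carried out with $2^q\,\mathrm{poly}(n,\log(k+2))$ arithmetic operations (Remark~\ref{rem:time}). The choice $q=1$, $p=\lceil n^{1/4}\rceil$ thus gives a polynomial-time algorithm with competitive ratio $\widetilde O(n^{1/4})$.

If the comparator consists of exact minimisers, as in \citet{fbs}, then its dynamic regret vanishes and we may take $p=n$, $q=1$. The dynamic regret of the algorithm plus its number of switches is then at most $O(\log^{10}n)$ times the length of the shortest path through the minimisers.

\subsection{Lower Bound}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c_0>0$ such that, for all $Q\ge1$, every $(\alpha,\beta)$-competitive randomised $Q$-query algorithm satisfies
\[
\alpha\beta^3\log(nQ)\ge c_0\,n .
\]
\end{theorem}

\begin{corollary}[Optimal rates]\label{cor:main}
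There is an absolute constant $c_1$ such that the following hold for $n^{c_1}\le Q\le2^n$, each up to a factor $O(\log^{10}n)$.
\begin{enumerate}
\item[(i)] The optimal competitive ratio of $Q$-query algorithms is $(n/\log Q)^{1/4}$.
\item[(ii)] For $\alpha\ge64$, the infimum of the $\beta$ for which a $Q$-query algorithm can be $(\alpha,\beta)$-competitive is $\max\{1,(n/(\alpha\log Q))^{1/3}\}$.
\end{enumerate}
\end{corollary}

\section{A Hard Example}\label{sec:example}

This section describes the instance behind Theorem~\ref{thm:lower}, which also explains the exponents. Fix an integer $K\ge1$. Each element has a \emph{level} $\ell\in\{0,\dots,K\}$, and a hidden bit that says whether it belongs to the comparator. Different elements are independent. Time is divided into independent epochs of $K^2+1$ rounds.

At the start of an epoch, $\ell$ is uniform and the bit equals $1$ with probability $\ell/K$. Let $\Pi$ be the transition matrix of the walk that moves up and down with probability $\frac14$ each, and stays in place otherwise or if the move would leave $\{0,\dots,K\}$. Between rounds, an element evolves as follows.
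\begin{itemize}
\item If $0<\ell<K$, it keeps its bit. It moves to level $\ell'$ with probability $\Pi(\ell,\ell')\,\ell'/\ell$ if the bit is $1$, and with probability $\Pi(\ell,\ell')(K-\ell')/(K-\ell)$ if the bit is $0$.
\item If $\ell\in\{0,K\}$, it moves to level $\ell'$ with probability $\Pi(\ell,\ell')$. Its new bit equals $1$ with probability $\ell'/K$.
\end{itemize}
By Bayes' rule and induction, the levels alone form a Markov chain with transition matrix $\Pi$ and uniform marginals. Given the history of the levels, the current bits are independent, and an element at level $\ell$ has bit $1$ with probability $\ell/K$.

In round $k$, let $B_\ell$ be the set of elements at level $\ell$ and let $U_k$ be the set of elements with bit $1$. For $S\subseteq[n]$ write $X_\ell=S\cap B_\ell$ and $Z_\ell=B_{\ell+1}\setminus S$. With $\zeta=K\ln(nQ)$, the cost is
\begin{equation}\label{eq:hard}
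f_k(S)=|S\cap B_0|+|B_K\setminus S|+\sum_{\ell=0}^{K-1}\min\big\{|X_\ell|,\ |Z_\ell|,\ |X_\ell\setminus U_k|+|Z_\ell\cap U_k|+\zeta\big\}.
\end{equation}

With high probability, the third entry of the minima affects none of the queries. The decision maker then sees a function that asks it to cut between two adjacent levels. About $n/K$ elements cross any such cut in each round, so it pays about $n/K$ per round. The comparator $U_k$ pays at most $K^2\ln(nQ)$ in regret and about $n/K^2$ in switches. These two terms balance at $K\approx(n/\log(nQ))^{1/4}$, where the ratio of the costs is about $K$.

\section{Conclusions and Future Work}

We determined, up to logarithmic factors, the price of tracking a submodular minimiser from function values when switches are charged. The relation $\alpha\beta^3\log Q\approx n$ describes how the coefficient of the regret, the coefficient of the path length and the query budget can be exchanged. For polynomial budgets it gives the competitive ratio $\widetilde\Theta(n^{1/4})$, which is attained in polynomial time.

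Three questions remain. The lower bound uses the fact that earlier functions cannot be queried (Remark~\ref{rem:past}), and we do not settle the polynomial-time ratio when they can. We have not optimised the logarithmic factors. Finally, the polynomials in our algorithm have large degree and we have not implemented it. It would be useful to know the smallest budget at which the exponent $1/4$ can be reached.

\appendix
\section{Proofs of the main results}\label{app:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:reg}}]
\emph{Step 1: construction.}
Let $\lambda_s=(7L)^{2(s-1)}$ and let $J$ be the least integer with $\lambda_{J+1}\ge n^{10}$. Then $J\le L$ and $\lambda_J<n^{10}$. For $s\in[J]$ define
\[
H_s(d)=\frac1{\lambda_s}\min_{c\in\R^n}\Big(\sum_{i,j\in[n]}e^{c(i)+c(j)-\lambda_sd(i,j)}-2\sum_{i\in[n]}c(i)\Big).
\]
The objective is coercive and has a positive definite Hessian, so its minimiser $c$ is unique and smooth in $d$. At the minimiser, the symmetric matrix $P_s(i,j)=e^{c(i)+c(j)-\lambda_sd(i,j)}$ has unit row sums. This is the scaling of \citet{sinkhorn}. For $d$ of negative type, the matrix $(e^{-\lambda_sd(i,j)})$ is positive semidefinite \citep{schoenberg}. Hence $0\preceq P_s\preceq I$. We also let $P_0$ be the constant kernel that sends every $i\in[n]$ to the point $0$, and put $H_0=0$.

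For $0\le r<s\le J$, let
\[
F_{s,r}=-\frac{L^2}{\lambda_s}\sum_{i,j,l}\pi\cos(\omega/L),\qquad
\pi=P_s(i,j)P_r(i,l),\qquad \omega=\lambda_s\big(d(i,l)-d(j,l)\big).
\]
Put $w_0=1$ and $w_r=1/J$ for $r\ge1$. With $x=x(d)$ and $\mu_0=\mu/(2J)$, define
\begin{gather}
H=\sum_{s=1}^JH_s,\qquad F=\sum_{0\le r<s\le J}w_rF_{s,r},\qquad
G=\sum_{s=1}^J\frac{P_s}{\lambda_s}+\frac I{\lambda_{J+1}},\nonumber\\
\Psi=\norm x^2+\frac1n\sum_{i,j=0}^nd(i,j)^2+4F+49L^3H,\nonumber\\
R(d,\theta)=\inner\theta x+\frac{\mu_0}2\,\theta^\top G\theta+\frac{196L^2}{\mu_0}\,\Psi .\label{eq:R}
\end{gather}

\emph{Step 2: regularity of the kernels and item (ii).}
Since $P_s(i,i)\le1$, we have $c\le0$ and $P_s(i,j)\le e^{-\lambda_sd(i,j)}$. The identity $e^{-c(i)}=\sum_le^{c(l)-\lambda_sd(i,l)}$ and the triangle inequality give $|c(i)-c(j)|\le\lambda_sd(i,j)$. Therefore $|\ln P_s(i,l)-\ln P_s(j,l)|\le2\lambda_sd(i,j)$. Put $\gamma_s(i,j)=e^{2\lambda_sd(i,j)}-1$. Using $|a-b|/(a+b)=\tanh(\frac12|\ln(a/b)|)$ for the first inequality, we obtain
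\begin{equation}\label{eq:ker}
\begin{gathered}
\sum_l|P_s(i,l)-P_s(j,l)|\le2\lambda_sd(i,j),\\
|P_s(i,l)-P_s(j,l)|\le\gamma_s(i,j)\min\{P_s(i,l),P_s(j,l)\}.
\end{gathered}
\end{equation}
Now $y=x+\mu_0G\theta$ and $\norm{G\theta}_\infty\le2$. Item (ii) follows from \eqref{eq:ker} with $\Delta=\mu_0\sum_{s=1}^JP_s\theta/\lambda_s$.

We also need a moment bound. Let $1\le r<s$ and $\nu=\lambda_r/\lambda_s\le(7L)^{-2}$. For $t=\lambda_sd(i,j)$ we have $\gamma_r(i,j)^2\le4\nu^2t^2e^{4\nu t}$ and $P_s(i,j)\le e^{-t}$. The function $t^2e^{(4\nu-1)t}$ decreases for $t\ge L$. Splitting the sum at $t=L$ gives
\begin{equation}\label{eq:moment}
\sum_jP_s(i,j)\gamma_r(i,j)^2\le4\nu^2L^2e^{4\nu L}(1+ne^{-L})\le9L^2(\lambda_r/\lambda_s)^2.
\end{equation}

\emph{Step 3: derivatives of the kernels.}
Dots denote derivatives at a point of $\mathcal Z$ along a line with direction $(\dot d,\dot\theta)$. Let
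\[
\sigma_s(i,j)=\dot c(i)+\dot c(j)-\lambda_s\dot d(i,j),\qquad
\mathcal I_s=\sum_{i,j}P_s(i,j)\sigma_s(i,j)^2,
\]
and set $\sigma_0=0$ and $\mathcal I_0=0$. Entrywise, $\dot P_s=P_s\sigma_s$ and $\ddot P_s=P_s(\sigma_s^2+\ddot c(i)+\ddot c(j))$. The rows of both matrices sum to zero, so
\begin{equation}\label{eq:linsys}
\big((I+P_s)\dot c\big)(i)=\lambda_s\sum_jP_s(i,j)\dot d(i,j),\qquad
\big((I+P_s)\ddot c\big)(i)=-\sum_jP_s(i,j)\sigma_s(i,j)^2.
\end{equation}
We have $(I+P_s)^{-1}=\frac12\sum_{t\ge0}((I-P_s)/2)^t$. The matrix $(I-P_s)/2$ has $\ell_1$ operator norm at most $1$ and spectral norm at most $\frac12$. Its $t$th power thus has $\ell_1$ operator norm at most $\min\{1,\sqrt n\,2^{-t}\}$, and that of $(I+P_s)^{-1}$ is at most $L$. Summing over all entries, we conclude that
\begin{equation}\label{eq:der}
\sum|\dot P_s|\le3L\lambda_s\sum P_s|\dot d|,\qquad \sum|\ddot P_s|\le3L\,\mathcal I_s .
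\end{equation}
The envelope theorem and the vanishing row sums of $\dot P_s$ give
\begin{equation}\label{eq:H}
\dot H_s=-\sum P_s\dot d,\qquad \ddot H_s=-\sum P_s\sigma_s\dot d=\mathcal I_s/\lambda_s .
\end{equation}

\emph{Step 4: a bound on the dual norm of $G$.}
For $v\in\R^n$ define
\[
|v|_s^2=v^\top(I-P_s)v=\tfrac12\sum_{i,j}P_s(i,j)(v(i)-v(j))^2,\qquad
\norm v_*^2=\norm v^2+\sum_{s=1}^J\lambda_s|v|_s^2 .
\]
We claim that, for all $v,v'\in\R^n$,
\begin{equation}\label{eq:dual}
\inner{v'}v^2\le196L^2\,(v'^\top Gv')\,\norm v_*^2 .
\end{equation}
Write $(P_rv)(i)-(P_rv)(j)=\sum_l(P_r(i,l)-P_r(j,l))(v(l)-v(i))$. By \eqref{eq:ker}, Jensen's inequality and \eqref{eq:moment}, we have $|P_rv|_s\le3L(\lambda_r/\lambda_s)|v|_r$ for all $v$ and $1\le r<s$.

Set $v_0=v$, $v_s=(I-P_s)v_{s-1}$ and $t_s=\sqrt{\lambda_s}\,|v_{s-1}|_s$. Since $v_{s-1}=v-\sum_{1\le r<s}P_rv_{r-1}$,
\[
t_s\le\sqrt{\lambda_s}\,|v|_s+3L\sum_{1\le r<s}(7L)^{r-s}t_r .
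\]
The convolution on the right has total mass at most $3L/(7L-1)\le\frac12$. Young's inequality then gives $\sum_st_s^2\le4\sum_s\lambda_s|v|_s^2$. Moreover, $\norm{v_s}\le|v_{s-1}|_s$ because $0\preceq P_s\preceq I$. Apply the Cauchy--Schwarz inequality to the decomposition $v=\sum_{s=1}^JP_sv_{s-1}+v_J$. This yields
\[
\inner{v'}v^2\le(v'^\top Gv')\sum_{s=0}^J\lambda_{s+1}\norm{v_s}^2
\le(v'^\top Gv')\Big(\norm v^2+49L^2\sum_{s=1}^Jt_s^2\Big),
\]
which proves \eqref{eq:dual}.

\emph{Step 5: the mixed derivative.}
For $0\le r<s\le J$, let
\[
\mathcal E_{s,r}=\lambda_s\sum_{i,j,l}P_s(i,j)P_r(i,l)\big(\dot d(i,l)-\dot d(j,l)\big)^2,
\qquad \mathcal E=\sum_{0\le r<s\le J}w_r\mathcal E_{s,r}.
\]
We show that $\psi=\dot x+\mu_0\dot G\theta$ satisfies
\begin{equation}\label{eq:mixed}
\norm\psi_*^2\le2\norm{\dot x}^2+\mathcal E+4\ddot H .
\end{equation}
By definition, $\norm{\dot x}_*^2=\norm{\dot x}^2+\frac12\sum_s\mathcal E_{s,0}$. Fix $r\in[J]$ and put $\psi_r=\dot P_r\theta/\lambda_r$. Jensen's inequality gives $\norm{\psi_r}^2\le\mathcal I_r/\lambda_r^2$, and therefore
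\[
\norm{\psi_r}^2+\sum_{s\le r}\lambda_s|\psi_r|_s^2\le3\,\mathcal I_r/\lambda_r .
\]
For the scales $s>r$, put $\theta_i(l)=\theta(l)-(P_r\theta)(i)$. This function is bounded by $2$. Under $P_r(i,\cdot)$ it has mean zero and variance at most $1$. The rows of $\dot P_r$ sum to zero, and
\[
\sigma_r(i,l)-\sigma_r(j,l)=\dot c(i)-\dot c(j)-\lambda_r\big(\dot d(i,l)-\dot d(j,l)\big).
\]
It follows that
\begin{align*}
\psi_r(i)-\psi_r(j)={}&-\sum_lP_r(i,l)\big(\dot d(i,l)-\dot d(j,l)\big)\theta_i(l)\\
&+\frac1{\lambda_r}\sum_l\big(P_r(i,l)-P_r(j,l)\big)\sigma_r(j,l)\theta_i(l).
\end{align*}
By the Cauchy--Schwarz inequality and \eqref{eq:ker}, the square of this difference is at most
\[
2\sum_lP_r(i,l)\big(\dot d(i,l)-\dot d(j,l)\big)^2+\frac{8\gamma_r(i,j)^2}{\lambda_r^2}\sum_lP_r(j,l)\sigma_r(j,l)^2 .
\]
With \eqref{eq:moment}, this gives $\lambda_s|\psi_r|_s^2\le\mathcal E_{s,r}+36L^2\mathcal I_r/\lambda_s$. Summing over $s>r$ and using \eqref{eq:H}, we obtain $\norm{\psi_r}_*^2\le\sum_{s>r}\mathcal E_{s,r}+4\ddot H_r$. Finally,
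\[
\norm\psi_*^2\le2\norm{\dot x}_*^2+2\mu_0^2J\sum_{r=1}^J\norm{\psi_r}_*^2
\]
and $2\mu_0^2J\le1/J$, which proves \eqref{eq:mixed}.

\emph{Step 6: convexity and item (i).}
We have
\[
\lambda_s\ddot F_{s,r}=\sum\pi\cos(\omega/L)\,\dot\omega^2+2L\sum\dot\pi\sin(\omega/L)\,\dot\omega-L^2\sum\ddot\pi\cos(\omega/L)
\]
and $\sum\pi\dot\omega^2=\lambda_s\mathcal E_{s,r}$. We bound the three terms in turn.
\begin{itemize}
\item Since $|\omega|\le\lambda_sd(i,j)$, the triples with $|\omega|>L$ have total $\pi$-weight at most $n^2e^{-L}$. On all other triples the cosine is at least $\frac12$. The first term is thus at least $\frac12\lambda_s\mathcal E_{s,r}-6n^2e^{-L}\lambda_s^2\norm{\dot d}_\infty^2$.
\item We have $\sum\dot\pi^2/\pi=\sum\pi\,(\sigma_s(i,j)+\sigma_r(i,l))^2=\mathcal I_s+\mathcal I_r$, because the rows of $\dot P_s$ sum to zero. The second term is thus at least $-\frac14\lambda_s\mathcal E_{s,r}-4L^2(\mathcal I_s+\mathcal I_r)$.
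\item By \eqref{eq:der} and the product rule, $\sum|\ddot\pi|\le(3L+1)(\mathcal I_s+\mathcal I_r)$.
\end{itemize}
Using \eqref{eq:H}, $\mathcal I_r/\lambda_s\le\ddot H_r$ and $n^2e^{-L}\lambda_s\le n^{-8}$, we obtain
\[
\ddot F_{s,r}\ge\tfrac14\mathcal E_{s,r}-4L^3(\ddot H_s+\ddot H_r)-6n^{-8}\norm{\dot d}_\infty^2 .
\]
In the weighted sum defining $F$, each $\ddot H_s$ occurs with total weight at most $3$. Hence $4\ddot F\ge\mathcal E-48L^3\ddot H-\frac2n\norm{\dot d}_\infty^2$. The second derivative of $\frac1n\sum d(i,j)^2$ is at least $\frac4n\norm{\dot d}^2_\infty$. Together with \eqref{eq:mixed}, this gives
\[
\ddot\Psi\ge\norm\psi_*^2+(L^3-4)\ddot H+\tfrac2n\norm{\dot d}_\infty^2 .
\]
By \eqref{eq:dual} and \eqref{eq:der}, the first two terms of \eqref{eq:R} have second derivative
\[
2\inner{\dot\theta}\psi+\mu_0\,\dot\theta^\top G\dot\theta+\frac{\mu_0}2\,\theta^\top\ddot G\theta
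\ \ge\ -\frac{196L^2}{\mu_0}\norm\psi_*^2-\frac32\mu_0L\,\ddot H .
\]
Therefore $\ddot R\ge\frac2n\norm{\dot d}_\infty^2$, which proves convexity and item (i).

\emph{Step 7: item (iii).}
Let $\dot\theta=0$, and let $\dot d$ be supported on the row and column of one element of $[n]$, with $\norm{\dot d}_\infty\le1$. Since the matrices $P_s$, $s\in[J]$, are doubly stochastic, $\sum P_s|\dot d|\le2$ and $\sum\pi|\dot\omega|\le4\lambda_s$. By \eqref{eq:der} and \eqref{eq:H},
\[
|\dot H_s|\le2,\qquad \sum|\dot P_s|\le6L\lambda_s,\qquad |\dot F_{s,r}|\le12L^3+4L .
\]
Thus $|\dot\Psi|=O(JL^3)$ and $|\dot R|=O(J^2L^5/\mu)=O(L^7/\mu)$ everywhere on $\mathcal Z$. If $|U\triangle U'|=1$, then $z^U-z^{U'}$ is a direction of this kind. The bound applies to both $R(z^U)-R(z^{U'})$ and $\inner{\nabla R(z)}{z^U-z^{U'}}$. The general case follows by switching one element at a time.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:pert}}]
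\emph{Step 1: perturbations that are constant on cells.}
Let $A_1,\dots,A_r\subseteq W$. Two elements lie in the same \emph{cell} if none of these sets separates them. Put $w_s=\sum_{j\le s}\chi_{A_j}$. We claim that, for every $\psi\in[-\frac12,\frac12]^W$ that is constant on cells,
\begin{equation}\label{eq:cells}
\phi^L(w_r+\psi)\le4\sum_{s=1}^r\phi(A_s).
\end{equation}
Let $\pi_s$ assign an independent uniform bit to each cell of $A_1,\dots,A_s$, and let $e_s=\E\,\phi^L(w_s+\pi_s)$. Then $e_0=0$. Let $\pi,\pi'$ be independent copies of $\pi_{s-1}$, and put
\[
a=w_{s-1}+\pi+2\chi_{A_s}-\mathbf 1,\qquad a'=w_{s-1}+\pi' .
\]
We have $a\ge a'$ on $A_s$ and $a\le a'$ elsewhere. Consequently, $(a\vee a')-w_s$ equals $\pi$ on $A_s$ and $\pi'$ elsewhere. Likewise, $(a\wedge a')-w_s+\mathbf 1$ equals $\pi'$ on $A_s$ and $\pi$ elsewhere. Both vectors have the law of $\pi_s$. By \eqref{eq:lattice} and subadditivity, $2e_s\le2e_{s-1}+2\phi(A_s)$. Hence $e_r\le\sum_s\phi(A_s)$.

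By translation invariance and convexity, it suffices to prove \eqref{eq:cells} for $\psi$ with values in $\{0,1\}$. Let $\pi^*$ equal $\pi_r$ where $\psi=1$, and $1-\pi_r$ where $\psi=0$. Then
\[
\psi=(\pi_r\wedge\pi^*)\vee\big((\mathbf 1-\pi_r)\wedge(\mathbf 1-\pi^*)\big),
\]
and each of the four vectors on the right has the law of $\pi_r$. Since $\phi^L\ge0$, three applications of \eqref{eq:lattice} give $\phi^L(w_r+\psi)\le4e_r$.

\emph{Step 2: decomposition into scales.}
For $\emptyset\ne A\subsetneq W$, let $\nu(A)$ be the expected length of $\{t:S_t(v)=A\}$. Then $\sum_A\nu(A)\phi(A)=\E\,\phi^L(v)$, the vector $\sum_A\nu(A)\chi_A-x$ is constant, and the sets separating $i$ from $j$ have total weight $\delta(i,j)$.

Let each set $A$ arrive according to an independent Poisson process of rate $\nu(A)$. For $s\ge0$, let $\Pi_s$ be the operator that averages over the cells of the arrivals up to time $2^s$. Let $\mathcal G_s$ be the event that all these cells have $\delta$-diameter at most $L2^{-s}$. The elements $i,j$ share a cell with probability $e^{-2^s\delta(i,j)}$, so $\mathcal G_s$ fails with probability at most $n^2e^{-L}$.

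After a translation, $\Delta\in[0,1]^W$. Put $\psi_0=\Pi_0\Delta$, and $\psi_s=\mathbf 1_{\mathcal G_{s-1}}(\Pi_s-\Pi_{s-1})\Delta$ for $1\le s<L$. Each $\psi_s$ is constant on the cells at time $2^s$, and $\norm{\psi_s}_\infty\le L2^{1-s}$. Apply \eqref{eq:cells} to the arrivals up to time $2^s$ and the vector $2^s\psi_s/(4L)$. Taking expectations, using Jensen's inequality and dividing by $2^s$, we get
\[
\phi^L\Big(x+\frac{\E\psi_s}{4L}\Big)\le4\,\E\,\phi^L(v).
\]
By convexity, the same bound holds at the average of these $L$ points, which is $x+\sum_s\E\psi_s/(4L^2)$. Telescoping shows that
\[
\Big\lVert\Delta-\sum_{s=0}^{L-1}\E\psi_s\Big\rVert_\infty\le L2^{1-L}+Ln^2e^{-L}\le3Ln^{-18}.
\]
The lemma follows because $\phi^L$ is $(2\max\phi)$-Lipschitz.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:oracle}}]
We write $W_t$ and $\phi_t$ for the window and its function at the threshold $t$.

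\emph{Step 1: queries and \eqref{eq:o1}.}
Each $g_a$ is a signed average of the $2^q$ vectors constrained in \eqref{eq:LP}. Hence $g_a(W)=0$ and $\norm{g_a}_1\le6nM$, even when the inequalities are relaxed by $\eps M$. Since $\phi\ge0$, the relaxed feasible region contains all tuples of zero-sum vectors with $\sum_a\norm{g_a}_1\le\eps M$. The ratio of its outer and inner radii is therefore polynomial in $n$. Separation requires $2^q$ submodular minimisations. The ellipsoid method \citep{gls} thus reaches the stated accuracy with $2^qn^{O(1)}$ queries and operations.

The absolute values of the coefficients of $d'$ in \eqref{eq:oracle} sum to at most $nM+6nM(n+1)/(4\mu)\le2n^3M$. This proves \eqref{eq:o1}.

\emph{Step 2: proof of \eqref{eq:o2}.}
For $a\in[q]$, the vector $\xi_a(d^U)$ differs by a constant from $\sigma_a\chi_U$, where $\sigma_a=\sum_{l\in Y_a}u(l)(1-2\chi_U(l))$. At $d'=d^U$, the bracket in \eqref{eq:oracle} therefore equals
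\[
\Big(g_0+\sum_{a=1}^q\sigma_ag_a\Big)(U\cap W_t).
\]
If all $|\sigma_a|\le1$, this vector is a convex combination of the constrained ones, and the bracket is at most $\phi_t(U\cap W_t)+\eps M$. By Hoeffding's inequality, some $|\sigma_a|$ exceeds $1$ with probability at most $2qe^{-L}$. On that event we use the coefficient bound from Step 1. Since $\phi_t\ge0$, we obtain
\begin{equation}\label{eq:hU}
\E\,h(d^U)\le f(\emptyset)+g(U)+\frac1{4\mu}\int_0^1\phi_t(U\cap W_t)\,\mathrm dt+Mn^{-4}.
\end{equation}

The function $f'=f-f(\emptyset)-g$ is nonnegative and submodular, and it vanishes on the level sets of $x$. Submodularity for the sets $U\cap S_t(x)$ and $S_{t+4\mu}(x)$ gives
\[
\phi_t(U\cap W_t)\le f'(U\cap S_t(x))-f'(U\cap S_{t+4\mu}(x)).
\]
Submodularity for $U$ and $S_t(x)$ gives $0\le f'(U\cap S_t(x))\le f'(U)$. The integral in \eqref{eq:hU} is thus at most $\int_0^{4\mu}f'(U\cap S_t(x))\,\mathrm dt\le4\mu f'(U)$. This proves \eqref{eq:o2}.

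\emph{Step 3: one window.}
Fix $t$ with $1\le|W_t|\le m$, and fix a nonempty bundle $\mathcal Y$. By Lemma~\ref{lem:facts}(ii) and linear programming duality, the value of \eqref{eq:LP} is
\[
\min\big\{\E_b\,\phi_t^L(v_b):\ \E_b\,v_b=x,\ \ \E_b[b_av_b]=\xi_a(d)\text{ for all }a\in[q]\big\}.
\]
Here $b$ is uniform on $\{\pm1\}^q$, and the minimum is over families of vectors $v_b\in\R^{W_t}$. Choose an optimal family for each value of the signs $u$. Let $v=v_b$, with both $u$ and $b$ random. Then $\E v=x$, and $V_{\mathcal Y}=\E\,\phi_t^L(v)$ is the expected value of \eqref{eq:LP} for this bundle. For $i\in Y_a$ and every $j\in W_t$, Jensen's inequality gives
\[
\delta(i,j)=\E|v(i)-v(j)|\ \ge\ \E_u\Big|\sum_{l\in Y_a}u(l)\big(d(i,l)-d(j,l)\big)\Big|\ \ge\ \frac{d(i,j)}{\sqrt{2m_0L}} .
\]
The last step averages out all signs except $u(i)$. By \eqref{eq:mucond} and $d\le1$,
\begin{equation}\label{eq:dom}
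\min\{1,\delta(i,j)\}\ge4L^2\mu\,d(i,j)\qquad\text{for all }i\in\mathcal Y,\ j\in W_t .
\end{equation}

Let $\Delta$ be the vector of Lemma~\ref{lem:reg}(ii). Following \citet{mcshane}, define
\[
\Delta_{\mathcal Y}(j)=\max_{i\in\mathcal Y}\Big(\Delta(i)-\frac{\min\{1,\delta(i,j)\}}{4L^2}\Big),\qquad j\in W_t.
\]
Since $\min\{1,\delta\}$ is a pseudometric, Lemma~\ref{lem:pert} applies to $4L^2\Delta_{\mathcal Y}$. It gives $\phi_t^L(x+\Delta_{\mathcal Y})\le4V_{\mathcal Y}+2\eps nM$. By \eqref{eq:dom}, $\Delta_{\mathcal Y}\le\Delta$ on $W_t$, with equality on $\mathcal Y$. Therefore $x+\Delta=\bigvee_{\mathcal Y}(x+\Delta_{\mathcal Y})$ on $W_t$, where $\mathcal Y$ ranges over the nonempty bundles.

Let $V(t)\ge0$ be the expected value of \eqref{eq:LP} given $t$, with $V(t)=0$ if the oracle stops in its first step. By \eqref{eq:lattice}, $\phi_t^L(x+\Delta)\le4pV(t)+2\eps n^2M$. The same argument applies to $-\Delta$. Since $\norm{y-x-\Delta}_\infty\le\eps$, we conclude that
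\begin{equation}\label{eq:window}
\phi_t^L(y)+\phi_t^L(2x-y)\le8pV(t)+\eps n^3M\qquad\text{whenever }|W_t|\le m.
\end{equation}

\emph{Step 4: proof of \eqref{eq:o3}.}
For $v\in\{x,y,2x-y\}$, let
\[
\mathcal L_t(v)=\int_{t-\mu}^{t+5\mu}f\big(S_{t+4\mu}(x)\cup(W_t\cap S_{t'}(v))\big)\,\mathrm dt'\ \ge0 .
\]
Suppose that $t'\in\mathcal T(x)$ and $t\in[t'-3\mu,t'-\mu]$. Then $t$ lies in $\mathcal W=\{t\in[0,1-4\mu]:|W_t|\le m\}$. Moreover, $S_{t'}(y)=S_{t+4\mu}(x)\cup(W_t\cap S_{t'}(y))$, because $\norm{y-x}_\infty\le\mu$. Fubini's theorem gives
\[
2\mu\,\Lambda(f,x,y)\le\int_{\mathcal W}\mathcal L_t(y)\,\mathrm dt .
\]
On $W_t$, the coordinates of all three vectors lie in $[t-\mu,t+5\mu]$. Hence $\mathcal L_t(v)$ equals $\phi_t^L(v)$ plus an affine function of $v$. Also $\phi_t^L(x)=0$. It follows that
\[
\mathcal L_t(y)\le\mathcal L_t(y)+\mathcal L_t(2x-y)=2\mathcal L_t(x)+\phi_t^L(y)+\phi_t^L(2x-y).
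\]
Finally,
\[
\mathcal L_t(x)=\int_t^{t+4\mu}f(S_{t'}(x))\,\mathrm dt'+\mu f(S_t(x))+\mu f(S_{t+4\mu}(x)),
\]
so $\int_{\mathcal W}\mathcal L_t(x)\,\mathrm dt\le6\mu f^L(x)$. Combining these estimates with \eqref{eq:window},
\[
\Lambda(f,x,y)\le6f^L(x)+\frac{4p}\mu\int_0^1V(t)\,\mathrm dt+\eps n^4M .
\]
On the other hand, $\E\,h(d)\ge f^L(x)+\frac1{4\mu}\big(\int_0^1V(t)\,\mathrm dt-\eps M\big)$ and $f^L(x)\ge0$. This proves \eqref{eq:o3}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:round}}]
The optimality conditions for $v=\Gamma(y)$ are
\[
y(i)=v(i)+\rho\sum_{j\ne i}s_{ij},
\]
where $s_{ij}=-s_{ji}$ is a subgradient of $|\cdot|$ at $v(i)-v(j)$. Define $v'$ and $s'$ in the same way for $y'$, and let $\sigma=\operatorname{sign}(v-v')$. If $\sigma(i)>\sigma(j)$, then $v(i)-v(j)>v'(i)-v'(j)$, and so $s_{ij}\ge s'_{ij}$. Hence
\[
\norm{y-y'}_1\ge\inner\sigma{y-y'}=\norm{v-v'}_1+\rho\sum_{i<j}(s_{ij}-s'_{ij})(\sigma(i)-\sigma(j))\ge\norm{v-v'}_1 .
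\]

Now fix $\tau\in[\frac14,\frac34]$. Put $A=S_\tau(v)$ and $t(\tau)=\tau+\rho(n-2|A|)\in[\frac18,\frac78]$. We have $s_{ij}=1$ for $i\in A$ and $j\notin A$. When the optimality conditions are summed over a nonempty set $B$, the terms inside $B$ cancel. This gives
\[
\frac{y(B)}{|B|}>t(\tau)+\rho|B|\quad\text{if }B\subseteq A,\qquad
\frac{y(B)}{|B|}\le t(\tau)-\rho|B|\quad\text{if }B\cap A=\emptyset .
\]
Taking singletons shows that $S_{t'}(y)=A$ whenever $|t'-t(\tau)|\le\rho$. The two inequalities also show that at most $2r/\rho$ coordinates of $y$ lie within distance $r$ of $t(\tau)$. For $r=5\mu+\rho$ this number is $m$. Since $\norm{y-x}_\infty\le\mu$, the whole interval $[t(\tau)-\rho,t(\tau)+\rho]$ lies in $\mathcal T(x)$.

It follows that $\Lambda(f,x,y)\ge2\rho f(A)$, which is the bound on the maximum. The map $\tau\mapsto t(\tau)$ has slope one and finitely many upward jumps, so it is injective and preserves length. Therefore $\int_{1/4}^{3/4}f(S_\tau(v))\,\mathrm d\tau\le\Lambda(f,x,y)$, which is the bound on the expectation.
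\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
The query count follows from Lemmas~\ref{lem:facts}(iii) and~\ref{lem:oracle}. Note that the sequence of states does not depend on $\tau$.

Consider an inner step of round $k$, from $z=(d,\theta)$ to $z^+=(d^+,\theta^+)$, and let $y$ and $y^+$ be the corresponding gradients in $\theta$. Put $f=f_k^{[\kappa]}$ and $\Lambda=\Lambda(f,x(d),y)$. We claim that $f(A)=f_k^{[2]}(A)$ for every $A=S_t(\Gamma(y))$ with $t\in[\frac14,\frac34]$. This is clear if $\kappa=2$. Otherwise $f_k^{[2]}(A)\le\kappa$, and
\[
f_k^{[2]}(A)\ge f(A)\ge\min\{f_k(A)-\min f_k,\ \kappa\}\ge f_k^{[2]}(A).
\]
Lemma~\ref{lem:round} now gives
\begin{equation}\label{eq:service}
\E_\tau f_k^{[2]}(S_\tau(\Gamma(y)))\le2\Lambda,\qquad M=\kappa n\le\min\{2n,\ 4n^2\Lambda\}.
\end{equation}

The optimality of $z^+$ means that
\begin{equation}\label{eq:foc}
\eta\big(h(d^+)-h(d')\big)\le\inner{\nabla R(z^+)-\nabla R(z)}{z'-z^+}\qquad\text{for all }z'=(d',\theta')\in\mathcal Z .
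\end{equation}
Choose $d'=d^{U_k}$ and $\theta'=-\operatorname{sign}(y^+-y)$. The contribution of $\theta'$ to the right-hand side is $-\norm{y^+-y}_1$. The three-point identity for $D$ then yields
\[
\eta\big(h(d^+)-h(d^{U_k})\big)+\norm{y^+-y}_1\le D(z^{U_k},z)-D(z^{U_k},z^+)-D(z^+,z).
\]
By \eqref{eq:o1} and Lemma~\ref{lem:reg}(i), $\eta(h(d)-h(d^+))-D(z^+,z)\le\eta^2n^7M^2$. Add these two inequalities, take the expectation over the oracle, and use \eqref{eq:o2} and \eqref{eq:o3}. With $\eta=p/T$, we obtain
\begin{align*}
\frac\Lambda{16T}+\E\norm{y^+-y}_1\le{}&\frac pT\big(f_k(U_k)-\min f_k\big)+D(z^{U_k},z)-\E\,D(z^{U_k},z^+)\\
&+\frac{(p+1)Mn^{-4}}T+\eta^2n^7M^2 .
\end{align*}
By \eqref{eq:service}, $p\le n$ and $T=n^{13}$, the last two terms sum to at most $16\Lambda/(nT)\le\Lambda/(32T)$.

We sum over all inner steps of all rounds. The initial state is $z^\emptyset$, so the initial divergence from the comparator is zero, and the final one is nonnegative. Changes of the comparator are covered by Lemma~\ref{lem:reg}(iii). Thus
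\begin{equation}\label{eq:total}
\E\sum_{\text{inner steps}}\Big(\frac\Lambda{32T}+\norm{y^+-y}_1\Big)\le p\,\DRegret_N(U)+C_1L^7\mu^{-1}\Path_N(U).
\end{equation}

It remains to bound the cost of the plays. The first recorded set is empty, and we put $A_{-1}=\emptyset$. By the choice of $S_k$ and the triangle inequality,
\[
\DRegret_N(S)+\Path_N(S)\le\sum_{k=0}^N\big(f_k^{[2]}(A_k)+|A_k\triangle A_{k-1}|\big).
\]
The value $f_k^{[2]}(A_k)$ is at most the average over the sets recorded in round $k$, which is controlled by \eqref{eq:service}. The sets $A_k$ form a subsequence of the recorded sets. By Lemma~\ref{lem:round}, two consecutive recorded sets differ in at most $2\norm{\Gamma(y^+)-\Gamma(y)}_1\le2\norm{y^+-y}_1$ elements, in expectation over $\tau$. The expected cost is therefore at most $64$ times the left-hand side of \eqref{eq:total}. Substituting the value of $\mu$ from \eqref{eq:params} proves the theorem.
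\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
We use the instance of Section~\ref{sec:example} with
\[
K=\Big\lfloor\Big(\frac n{512\,\alpha\ln(nQ)}\Big)^{1/3}\Big\rfloor .
\]
Since $\alpha,\beta\ge1$, the claim is trivial for a small enough $c_0$ if $K=0$ or if $n$ is bounded. We therefore assume that $K\ge1$ and that $n$ is large. Note that $K^3\le n$.

\emph{Step 1: the costs are submodular.}
Add the modular function $|S\cap B_{\ell+1}|$ to the $\ell$th term of \eqref{eq:hard}. With $S'=S\cap(B_\ell\cup B_{\ell+1})$, the result is
\[
\min\Big\{|B_{\ell+1}|,\ \ |S'\setminus U_k|+\min\big\{|S'\cap U_k|,\ |B_{\ell+1}\cap U_k|+\zeta\big\}\Big\}.
\]
This is the minimum of a constant and a nondecreasing submodular function, and is hence submodular. Thus $f_k$ is submodular. It is nonnegative and $f_k(B_K)=0$, so $\min f_k=0$.

\emph{Step 2: the cost of the comparator.}
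We have $B_K\subseteq U_k$ and $B_0\cap U_k=\emptyset$, so $f_k(U_k)\le K\zeta$. The dynamic regret of $U$ in one epoch is thus at most $2K^4\ln(nQ)$. A bit can change only when its element leaves level $0$ or $K$. In any one step this change has probability $\frac2{K+1}\cdot\frac14\cdot\frac1K\le\frac1{2K^2}$. Including the move at the start, the expected path length of $U$ in one epoch is at most $2n$.

\emph{Step 3: the hidden bits are not seen.}
Let $\bar f_k$ be the function \eqref{eq:hard} with the third entry of each minimum removed. It depends only on the levels. Condition on the levels up to round $k$, and fix $S$ and $\ell$. Let $r=\min\{|X_\ell|,|Z_\ell|\}$. The third entry cannot matter if $r=0$, so assume $r\ge1$. Choose subsets $X\subseteq X_\ell$ and $Z\subseteq Z_\ell$ of size $r$. Then $|X\setminus U_k|+|Z\cap U_k|$ is a sum of $2r$ independent bits, with mean
\[
r\Big(1-\frac\ell K\Big)+r\,\frac{\ell+1}K=r+\frac rK .
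\]
By Hoeffding's inequality, it is smaller than $r-\zeta$ with probability at most
\[
\exp\big(-(r/K+\zeta)^2/r\big)\le e^{-4\zeta/K}=(nQ)^{-4}.
\]
Hence $f_k(S)\ne\bar f_k(S)$ with conditional probability at most $K(nQ)^{-4}$.

Fix an epoch, and condition on the earlier epochs and on the internal randomness of the algorithm. Consider a \emph{simulated run} in which the queries of this epoch are answered by $\bar f_k$. Its queries and its play in round $k$ depend only on the levels up to round $k$, so the bound above applies to each of them. There are at most $(K^2+1)(Q+1)$ such sets. With probability at least $1-4n^{-3}$, the functions $f_k$ and $\bar f_k$ agree on all of them. On this event the real run coincides with the simulated run and has the same cost.

\emph{Step 4: the cost of the algorithm.}
Put $b=n/(K+1)\ge n^{2/3}/2$. Consider a round $k$ of the simulated run other than the first of the epoch. By the Chernoff bound, every level contains at least $b/2$ elements in round $k-1$, except with probability at most $(K+1)e^{-b/8}$. Call a level \emph{in} if at least half of its elements belong to $S_{k-1}$, and \emph{out} otherwise. Given the past of the simulated run, the elements now move independently according to $\Pi$.
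\begin{itemize}
\item Suppose that level $0$ is in or level $K$ is out. Then at least $b/4$ elements are counted by one of the first two terms of \eqref{eq:hard}. Each of them stays at its level with probability $\frac34$.
\item Otherwise, some level $\ell$ is out while level $\ell+1$ is in. At least $b/4$ elements of $S_{k-1}$ lie at level $\ell+1$, and each of them enters $X_\ell$ with probability $\frac14$. At least $b/4$ elements outside $S_{k-1}$ lie at level $\ell$, and each of them enters $Z_\ell$ with probability $\frac14$.
\end{itemize}
In both cases, one term of $\bar f_k(S_{k-1})$ is at least $b/32$, except with probability at most $2e^{-b/128}$. Every term is nonnegative and changes by at most one when an element is switched. Hence
\[
\bar f_k(S_k)+|S_k\triangle S_{k-1}|\ge b/32 .
\]
For large $n$, the failure probabilities in Steps 3 and 4 sum to at most $\frac12$. The expected cost of the real run in one epoch is therefore at least $K^2b/64\ge nK/128$.

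\emph{Step 5: conclusion.}
The instance is drawn independently of the algorithm, so we may average \eqref{eq:comp} over it. Divide by the number of epochs and let this number tend to infinity. This gives
\[
\frac{nK}{128}\le2\alpha K^4\ln(nQ)+2\beta n\le\frac{nK}{256}+2\beta n .
\]
Thus $\beta\ge K/512$. Since $K\ge\frac12\big(n/(512\alpha\ln(nQ))\big)^{1/3}$, the theorem follows.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:main}}]
For $Q\ge n$ we have $\log(nQ)\le2\log Q$, so both lower bounds follow from Theorem~\ref{thm:lower}. For the upper bounds, take $q=\lfloor\frac12\log_2Q\rfloor$. If $c_1$ is large enough, Algorithm~\ref{alg:main} then makes at most $Q$ queries per round. Apply Theorem~\ref{thm:upper} with $p=\lceil(n/q)^{1/4}\rceil$ for item (i), and with $p=\min\{n,\lfloor\alpha/64\rfloor\}$ for item (ii).
\end{proof}

\section{Additional remarks}

\begin{remark}[Running time]\label{rem:time}
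The oracle takes $2^qn^{O(1)}$ operations, and $\Gamma$ reduces to isotonic regression after sorting. The mirror step makes no queries. It is a convex program over $\mathcal Z$, a set described by $O(n^3)$ linear inequalities and one semidefinite constraint. This set contains a ball of radius $n^{-O(1)}$ around the point with $\theta=0$ and all distances between distinct points equal to $\frac12$.

Evaluating $R$ requires the convex minimisations that define the $H_s$. Its derivatives are obtained from the systems \eqref{eq:linsys}, whose matrices satisfy $I+P_s\succeq I$. The same formulas show that the first two derivatives of $R$ are bounded by $n^{O(1)}$ on $\mathcal Z$. The ellipsoid method therefore finds a point of $\mathcal Z$ that satisfies \eqref{eq:foc} up to an additive error $\iota$, using $\mathrm{poly}(n,\log(1/\iota))$ operations. Each such error adds $64\iota$ to the bound of Theorem~\ref{thm:upper}. With $\iota=1/(128T(k+1)^2)$ in round $k$, the total addition is less than $1$.
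\end{remark}

\begin{remark}[Playing before querying]
In the full-information model of \citet{hk} and \citet{fbs}, the play comes before the queries. Suppose that switching one element changes $f_k$ by at most $M_0$. Run Algorithm~\ref{alg:main} and play $S_{k-1}$ in round $k$. Since $f_k(S_{k-1})\le f_k(S_k)+M_0|S_k\triangle S_{k-1}|$, Theorem~\ref{thm:upper} holds with its right-hand side multiplied by $1+M_0$. The functions \eqref{eq:hard} have $M_0\le2$, and Theorem~\ref{thm:lower} applies in particular to algorithms that play first. For costs with $M_0\le2$, the optimal competitive ratio is therefore $\widetilde\Theta((n/\log Q)^{1/4})$ in either order of play.
\end{remark}

\begin{remark}[Access to earlier functions]\label{rem:past}
Step 3 of the proof of Theorem~\ref{thm:lower} requires every query to $f_k$ to be chosen before later levels are seen. Later levels are correlated with $U_k$, so the argument does not apply to an algorithm that may return to $f_k$. Theorem~\ref{thm:upper} remains valid in that stronger model, but we claim no matching lower bound there.
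\end{remark}

\end{document}
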